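# When Is the Proximal Mapping of a Sum Easy? Oracle Bounds for Simple Bilevel Optimization with Separate Nonsmooth Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated penalty methods for composite simple bilevel optimization assume that the proximal mapping of the sum of the two nonsmooth terms is available. We study the cost of removing this assumption for each individual regularizer. Let $f$ be a known convex function whose subgradients on the unit ball have norm at most one. Let $g$ be an unknown convex function with domain in that ball. Denote by $T_f(\epsilon)$ the number of calls to the proximal mapping of $g$, with function values, that a deterministic algorithm needs to minimize $f+g$ to accuracy $\epsilon$. Other computation is not counted.

We introduce a geometric index $\kappa_f(\epsilon)$ and prove that, for every $f$ and in every dimension, $T_f(\epsilon)$ lies between $\kappa_f(\epsilon)$ and its square, up to logarithmic factors. This characterizes the regularizers for which the joint proximal mapping can be simulated with polylogarithmically many calls. For every separable $f$, the index determines $T_f(\epsilon)$ up to logarithmic factors. We derive upper and lower bounds for simple bilevel problems with a bounded lower-level domain under Hölderian error bounds.

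## 1 Introduction

Simple bilevel optimization (SBO) selects, among the minimizers of one convex objective, a point that is best for a second objective:

$$
\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad x\in X_{\rm opt}:=\operatorname*{arg\,min}_{z\in\mathbb R^n}G(z). \tag{P}
$$

Write $F^*$ and $G^*$ for the two optimal values. A point is $(\epsilon_F,\epsilon_G)$-optimal if $F(x)-F^*\le\epsilon_F$ and $G(x)-G^*\le\epsilon_G$. Often both levels are composite: $F=f_1+f_2$ and $G=g_1+g_2$, where $f_1,g_1$ are smooth, $f_2$ is a regularizer, and $g_2$ encodes constraints.

Chen, Shi, Jiang and Wang [1] showed that, under a Hölderian error bound with exponent $\alpha$, it suffices to solve one penalized problem

$$
\min_{x\in\mathbb R^n}F(x)+\gamma\,(G(x)-G^*). \tag{P$_\gamma$}
$$

Their accelerated method reaches accuracy $(\epsilon,O(\epsilon^\beta))$ in $O(\epsilon^{-\max\{\alpha,\beta\}/2})$ iterations. Each iteration evaluates the proximal mapping of $f_2+\gamma g_2$, which their Assumption 3.2 takes to be easy.

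This assumption concerns the pair $(f_2,g_2)$, whereas a user typically has a routine for each term separately. It leads to a basic question about proximal methods:

> Given a convex function $f$, how many calls to $\operatorname{prox}_{\lambda g}$ are needed to evaluate $\operatorname{prox}_{t(f+g)}$ for an arbitrary convex $g$?

### 1.1 Related work

The joint proximal mapping is also assumed in the recent analysis of Song, Shi and Jiang [2], who list several other accelerated SBO methods that rely on it. Merchav and Sabach [3] treat the two levels separately and obtain slower rates. Zhang et al. [4] obtain near-optimal rates when both objectives are smooth, or both are Lipschitz, on a common compact set.

Yu [5] and Pustelnik and Condat [6] study the identity $\operatorname{prox}_{f+g}=\operatorname{prox}_f\circ\operatorname{prox}_g$. Adly, Bourdin and Caubet [7] give an implicit decomposition for general pairs. These results concern formulas and do not determine the number of calls needed when no formula applies.

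Smoothing [8] gives an $O(1/\epsilon)$ bound for every Lipschitz $f$. Woodworth and Srebro [9] prove lower bounds of this order for proximal oracles when the adversary chooses all the summands. In our problem $f$ is fixed and completely known, so the adversary can hide information only in $g$. We know of no earlier characterization that applies to each $f$.

Recent work shows that $\ell_1$ geometry permits faster oracle rates for matrix games [10, 11] and for black-box convex minimization [12, 13]. The exponent $2/3$ in our $\ell_\infty$ example is another instance of the phenomenon found there.

### 1.2 Our approach

We look for pairs of convex sets $U,V$ such that every vector in $V$ is an approximate subgradient of $f$ at every point of $U$. Then $f$ is nearly affine on $U$ and has a kink described by $V$. The index $\kappa_f(\epsilon)$ measures in how many dimensions both sets can be large. In the model of Section 2, our contributions are as follows.

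- **Every regularizer.** We prove
$$
\frac{c\,\kappa_f(\epsilon)}{\log(\kappa_f(\epsilon)+2)}-1\;\le\;T_f(\epsilon)\;\le\;C(\kappa_f(\epsilon)+1)^2\log^2\frac1\epsilon
$$
with universal constants. Thus, up to polynomial equivalence and logarithms, large pairs $U,V$ are the only obstruction to computing the proximal mapping of a sum.
- **Every separable regularizer.** We improve the upper bound to $O((\kappa_f(\epsilon)+1)\log^3(n/\epsilon))$, which matches the lower bound up to logarithms.
- **Bilevel problems.** When $\kappa_{f_2}$ is polylogarithmic and the lower-level domain is bounded, the rate of [1] holds up to logarithms without the joint proximal mapping. In high dimension, their rates for $\alpha=\beta=1$ cannot be attained in this way for the $\ell_1$ norm or the elastic net.

The pairs $U,V$ are an approximate version of the $\mathcal{VU}$-decomposition [14]. Our algorithms draw on level methods [15], the separating inequalities of projective splitting [16], optimal design [17, 18], and the center-of-gravity method. The lower bound adapts the chain constructions of [9, 19].

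## 2 The splitting framework

Let $\mathcal B$ be the closed Euclidean unit ball and $\|\cdot\|$ the Euclidean norm. Throughout, $\epsilon\in(0,1/2]$, and $c,C$ denote positive universal constants.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\partial f(x)\subseteq\mathcal B$ for all $x\in\mathcal B$.

**Assumption 2.2.** The function $g$ is proper, closed and convex, with $\operatorname{dom}g\subseteq\mathcal B$. A call at $(w,\lambda)\in\mathbb R^n\times(0,\infty)$ returns
$$
p=\operatorname{prox}_{\lambda g}(w):=\operatorname*{arg\,min}_x\Big\{g(x)+\frac{\|x-w\|^2}{2\lambda}\Big\}
$$
and the value $g(p)$.

A ball of radius $R$ and a subgradient bound $l$ reduce to this case by rescaling, which replaces $\epsilon$ by $\epsilon/(lR)$.

Let $T_f(\epsilon)$ be the least number of calls with which a deterministic algorithm that knows $f$ can return, for every such $g$, a point $\hat x$ satisfying
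$$
(f+g)(\hat x)\le\min(f+g)+\epsilon.
$$
Evaluating $\operatorname{prox}_{t(f+g)}(w)$ to objective accuracy $\epsilon$ is an instance of this task, because one call for $g+\|\cdot-w\|^2/(2t)$ costs one call for $g$.

Define the Fenchel gap
$$
D(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ge0.
$$
It is convex in each argument.

For a compact convex set $U$ and $1\le k\le n$, let $r_k(U)$ be the largest radius of a $k$-dimensional ball contained in the orthogonal projection of $U$ onto some $k$-dimensional subspace. The ball may have any center. The numbers $r_k(U)$ are nonincreasing in $k$.

**Definition 2.3.** A *$\delta$-rectangle* is a pair of nonempty compact convex sets $U\subseteq\mathcal B$ and $V\subseteq\mathbb R^n$ with $D\le\delta$ on $U\times V$. The *splitting index* $\kappa_f(\epsilon)$ is the largest $k$ for which some $\delta\ge\epsilon$ and some $\delta$-rectangle satisfy
$$
r_k(U)\,r_k(V)\ge k\delta. \tag{1}
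$$
It is zero if there is no such $k$.

For intuition, take a quadratic with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Its rectangles lie in pairs of ellipsoids, and (1) forces $k\le2\sqrt{\lambda_k/\lambda_{n+1-k}}$. The index thus plays the role of the square root of a condition number after extreme eigenvalues are discarded.

**Theorem 2.4.** Under Assumptions 2.1 and 2.2,
$$
T_f(\epsilon)\ge\frac{c\,\kappa_f(\epsilon)}{\log(\kappa_f(\epsilon)+2)}-1.
$$
The bound holds even when $g$ is a known linear function plus the indicator of an unknown compact convex set. It also holds for evaluating $\operatorname{prox}_{t(f+g)}(0)$ to objective accuracy $\epsilon$ when $t\ge2/\epsilon$.

Our main result is the converse. It needs no smoothness, symmetry or separability, and it has no explicit dependence on the dimension.

**Theorem 2.5.** Under Assumptions 2.1 and 2.2,
$$
T_f(\epsilon)\le C(\kappa_f(\epsilon)+1)^2\log^2(1/\epsilon).
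$$

Consequently, for any family of functions satisfying Assumption 2.1, $T_f(\epsilon)$ is polylogarithmic in $n/\epsilon$ if and only if $\kappa_f(\epsilon)$ is.

**Theorem 2.6.** Under Assumptions 2.1 and 2.2, if $f(x)=\sum_i\varphi_i(x_i)$, then
$$
T_f(\epsilon)\le C(\kappa_f(\epsilon)+1)\log^3(n/\epsilon).
$$

All proofs are in Appendix A.

## 3 Main algorithms

### 3.1 A primal-dual level method

A call at $(w_i,\lambda_i)$ returns $p_i$ and reveals $s_i=(w_i-p_i)/\lambda_i\in\partial g(p_i)$. From the calls made so far, form
$$
\ell(x)=f(x)+\max_i\{g(p_i)+\langle s_i,x-p_i\rangle\},\qquad
q(y)=\min_i\{g(p_i)+\langle p_i,y\rangle\}-f^*(y).
$$
Set $\underline\phi=\min_{\mathcal B}\ell$ and $\overline\phi=\max_{\mathcal B}q$.

**Lemma 3.1.** The calls determine points $x_0,y_0\in\mathcal B$ such that
$$
\underline\phi\le\min(f+g)\le(f+g)(x_0)\le\overline\phi
$$
and, for all $x,y\in\mathcal B$,
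$$
D(x,y_0)\le\ell(x)-\underline\phi,\qquad D(x_0,y)\le\overline\phi-q(y).
$$
In particular, $D(x_0,y_0)\le\overline\phi-\underline\phi$.

To *probe* $(a,b,\lambda)$ means to call the oracle at $(a-\lambda b,\lambda)$.

**Algorithm 1 (primal-dual level method).**

1. Call the oracle at $(0,1)$.
2. Compute $\underline\phi$, $\overline\phi$ and $\delta=\overline\phi-\underline\phi$. If $\delta\le\epsilon$, return $x_0$.
3. Start a phase, during which these three numbers stay fixed. Using the current models, maintain
$$
X=\{x\in\mathcal B:\ell(x)\le\underline\phi+\delta/3\},\qquad
Y=\{y\in\mathcal B:q(y)\ge\overline\phi-\delta/3\}.
$$
4. Probe according to Section 3.2 or 3.3 until $X$ or $Y$ is empty. Go to Step 2.

The sets $X,Y$ are compact and convex, and they shrink during a phase. After Step 1 we have $\delta\le4$, because $\overline\phi=\ell(p_1)$ and $\ell$ is $2$-Lipschitz on $\mathcal B$. Each phase multiplies $\delta$ by at most $2/3$. Hence there are $O(\log(1/\epsilon))$ phases.

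**Lemma 3.2.** After a probe $(a,b,\lambda)$, all $x\in X$ and $y\in Y$ satisfy
$$
4\lambda\big(D(x,y)+\delta/3\big)\le\|(x-a)-\lambda(y-b)\|^2. \tag{2}
$$
Moreover, independent random points $\mathbf x\in X$ and $\mathbf y\in Y$ satisfy
$$
\mathbb E\,D(\mathbf x,\mathbf y)\le D(\mathbb E\mathbf x,\mathbb E\mathbf y)+2\delta/3. \tag{3}
$$

### 3.2 The regularizer is arbitrary

Fix an integer $d\ge2$. For a nonempty compact convex set $A\subseteq\mathcal B$, define
$$
\Psi(A)=\max_\mu\ \min_{\epsilon\le\tau\le1}\Big\{\ln\det(I+\Sigma_\mu/\tau^2)+2d\ln\tau\Big\}. \tag{4}
$$
Here $\mu$ ranges over probability measures on $A$, and $\Sigma_\mu$ is the covariance of $\mu$. The expression is continuous, concave in $\mu$ and convex in $\ln\tau$, so it has a saddle point $(\mu,\tau)$. Fix one. Call $\mu$ the *design* of $A$, its mean the *center*, and $\tau$ the *scale*.

The rule for Theorem 2.5 takes $d$ to be a large constant multiple of $\kappa_f(\epsilon)+1$. It probes the centers of $X$ and $Y$, with $\lambda$ equal to the scale of $X$ divided by the scale of $Y$.

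We show that each probe lowers $\Psi(X)+\Psi(Y)$ by $\Omega(1/d)$. Otherwise, random samples from the two new designs would generate a rectangle that contradicts the definition of $\kappa_f(\epsilon)$.

### 3.3 The regularizer is separable

For $\theta>0$, define
$$
N_\theta(h)=\sum_i\min\{h_i^2/\theta^2,1\}.
$$

**Lemma 3.3.** Let $d\ge1$ be an integer, and let $\theta,\theta'\ge\epsilon$ satisfy $\theta\theta'\le\delta$. Suppose that, at the start of a phase, $X$ and $Y$ lie in known translates of convex sets $H,H'\subseteq2\mathcal B$ that contain $0$. If $N_\theta\le d$ on $H$ and $N_{\theta'}\le d$ on $H'$, then the phase can be completed with $O(d\log^2(nd/\epsilon))$ probes.

The probes are centroids of log-concave measures with Huber potentials. The lemma holds for any $f$. Separability is used to verify its hypotheses with $d=O(\kappa_f(\epsilon)+1)$.

### 3.4 The objectives are both composite

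**Theorem 3.4.** Let $f_2$ satisfy Assumption 2.1 and $g_2$ satisfy Assumption 2.2. Let $f_1,g_1$ be convex with $L_{f_1}$- and $L_{g_1}$-Lipschitz gradients on $\mathbb R^n$. Suppose that the subgradients of $F$ on $X_{\rm opt}$ have norm at most $l_F$, and that
$$
\operatorname{dist}(x,X_{\rm opt})^\alpha\le\rho\,(G(x)-G^*)\quad\text{on }\operatorname{dom}G
$$
with $\alpha\ge1$. Assume these constants are known, and let $\beta>0$.

(a) An $(\epsilon,l_F^{-\beta}\epsilon^\beta)$-optimal solution of (P) can be found with $K=O(\epsilon^{-\max\{\alpha,\beta\}/2})$ gradient evaluations and $K\,T_{f_2}(\epsilon')$ proximal calls for $g_2$, where $\epsilon'=\Theta(\epsilon/K^2)$. The constant in $K$ depends only on $L_{f_1},L_{g_1},l_F,\rho,\alpha,\beta$.

(b) For every $f_2$, there is a linear $f_1$ such that the lower bound of Theorem 2.4, with $f=f_2$, applies to every deterministic algorithm that finds an $(\epsilon,\epsilon_G)$-optimal solution. This holds with $g_1=0$, for any $\alpha,\rho$ and any finite $\epsilon_G$.

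## 4 Examples

Below, $\widetilde\Theta$ and $\widetilde\Omega$ hide powers of $\log(n/\epsilon)$.

**Corollary 4.1.** The following bounds hold. In (a), $f$ satisfies Assumption 2.1. In (b)–(d), $\epsilon$ is below a universal constant and $n\ge1/\epsilon$.

| | Regularizer $f$ | $T_f(\epsilon)$ |
|---|---|---|
| (a) | Invariant under all orthogonal maps that fix a given $m$-dimensional subspace pointwise | $O((m+1)^2\log^2(1/\epsilon))$ |
| (b) | $\lVert x\rVert_1/\sqrt n$ | $\widetilde\Theta(\epsilon^{-1})$ |
| (c) | $\lVert x\rVert_1/(2\sqrt n)+\lVert x\rVert^2/4$ | $\widetilde\Theta(\epsilon^{-1/2})$ |
| (d) | $\lVert x\rVert_\infty$ | $\widetilde\Theta(\epsilon^{-2/3})$ |

Case (a) includes the Euclidean norm and the distance to a second-order cone.

For $\alpha=\beta=1$, Theorems 3.3 and 3.8 of [1] use $O(\epsilon^{-1/2})$ joint proximal steps when the upper level is (b) plus a linear term, and $O(\log(1/\epsilon))$ steps when it is (c) plus a linear term. With only a projection oracle for the lower-level constraint, deterministic algorithms need $\widetilde\Omega(\epsilon^{-1})$ and $\widetilde\Omega(\epsilon^{-1/2})$ calls, respectively. The hard instances have $l_F\le2$.

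## 5 Conclusion

The splitting index determines the deterministic oracle cost of adding a known regularizer to a proximal mapping. Up to logarithms, it does so within a square in general and exactly for separable regularizers. This identifies when the joint proximal mapping used by penalty methods can be simulated with polylogarithmically many calls.

We have not closed the quadratic gap for nonseparable regularizers, and the lower bound does not cover randomized algorithms. The upper bounds count oracle calls and make no claim about arithmetic cost.

## Appendix A. Proofs of main results

We use two classical facts.

**Kashin's theorem [20].** For each $\vartheta\in(0,1)$ there is $c_\vartheta>0$ such that every $\mathbb R^d$ has a subspace of codimension at most $\vartheta d$ on which $\|t\|_1\ge c_\vartheta\sqrt d\,\|t\|$.

**Grünbaum's inequality [21].** A halfspace containing the centroid of a log-concave probability density has probability at least $1/e$.

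Write $\Pi_A$ for Euclidean projection onto $A$. If the support function of a translate of $U$ is at least $r\|u\|$ for all $u$ in a $k$-dimensional subspace, then $r_k(U)\ge r$. Kashin's theorem therefore shows that an $s$-dimensional cube $U$ of side $\theta$ satisfies
$$
r_k(U)\ge c\,\theta\sqrt s\qquad(1\le k\le s/2). \tag{5}
$$

### A.1 Proof of Theorem 2.4

Let $k=\kappa_f(\epsilon)$. We may assume $k\ge20$. Take a $\delta$-rectangle satisfying (1), and put $r=r_k(U)$ and $r'=r_k(V)$.

Choose a subspace $E$ of dimension $\lfloor k/2\rfloor$ inside the subspace that attains $r$. Let $E'$ be the intersection of $E^\perp$ with the subspace that attains $r'$. Then $\dim E'\ge k/2$, and there are $\bar x\in U$ and $\bar y\in V$ with
$$
\Pi_E(U-\bar x)\supseteq r\mathcal B\cap E,\qquad \Pi_{E'}(V-\bar y)\supseteq r'\mathcal B\cap E'.
$$

For $x\in U$, $y\in V$ and $z\in E'$, we have $f(x+z)\ge f(x)+\langle y,z\rangle-\delta$. Choosing $y$ with $\langle y-\bar y,z\rangle=r'\|z\|$ gives the second of the inequalities
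$$
D(x,\bar y)\le\delta,\qquad D(x+z,\bar y)\ge r'\|z\|-\delta. \tag{6}
$$
We take $g=I_A-\langle\bar y,\cdot\rangle$, where $I_A$ is the indicator of a set to be constructed. The task is then to minimize $D(\cdot,\bar y)$ over $A$, and each call is a projection onto $A$.

**The chain.** Put
$$
m=\lfloor k/10\rfloor,\qquad \eta=r/m^{3/2},\qquad s=\lceil\log_2m^{3/2}\rceil.
$$
Consider an algorithm that makes $T$ calls, where $(T+1)(s+1)\le m/2$. We show that it fails.

The adversary keeps a list of vectors, initially containing $\bar x$. To create link $i$, it picks unit vectors $u_i\in E$ and $v_i\in E'$ orthogonal to the whole list, and appends them. Set $\xi_0\equiv m\eta$ and $\xi_i(x)=\langle u_i,x\rangle$. With $j$ links created, let $A_j$ consist of the points $x+z\in\mathcal B$ such that
$$
x\in U,\qquad \|\Pi_E(x-\bar x)\|\le r,\qquad z\in E',
$$
$$
\xi_{i-1}(x)-\xi_i(x)-\eta\le2\langle v_i,z\rangle\qquad(1\le i\le j). \tag{7}
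$$
These sets are compact, convex and decreasing in $j$. On them, $\xi_i(x+z)=\xi_i(x)\le r$.

The vector $\sum_{i\le j}(m-i)\eta\,u_i$ has norm at most $r$, so it equals $\Pi_E(x-\bar x)$ for some $x\in U$. This $x$ satisfies (7) with $z=0$. Hence $A_j\cap U\ne\emptyset$.

**Answering a call.** To project $w$, the adversary computes $p=\Pi_{A_j}(w)$, chooses a valid decomposition $p=x+z$, and appends $w,p,z$ to the list. Put $\nu=\xi_j(p)$.

If $\nu\le\eta$, it answers $p$. All later links are orthogonal to $p$ and $z$, so this decomposition satisfies all later constraints (7). Therefore $p=\Pi_{A_m}(w)$.

If $\nu>\eta$, it creates link $j+1$ and repeats the procedure. Let $p'=\Pi_{A_{j+1}}(w)$ and $\tilde p=p+\nu v_{j+1}/2$. The point $\tilde p$ satisfies every condition defining $A_{j+1}$, except possibly membership in $\mathcal B$. By orthogonality,
$$
\|\tilde p\|^2\le1+\nu^2/4,\qquad \|\tilde p-w\|^2\le\|p'-w\|^2+\nu^2/4.
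$$
For $p_t=(1-t)p'+t\tilde p$ with $0<t<1$, both $\|p_t\|^2-1$ and $\|p_t-w\|^2-\|p'-w\|^2$ are therefore at most
$$
t\nu^2/4-t(1-t)\|p'-\tilde p\|^2.
$$
If $\|p'-\tilde p\|>\nu/2$, this is negative for small $t$, which contradicts the definition of $p'$. Thus
$$
\xi_{j+1}(p')=\langle u_{j+1},p'-\tilde p\rangle\le\nu/2.
$$
Since initially $\nu\le r$, each call creates at most $s$ links.

**The output.** Append the output $\hat x$ to the list, create the remaining links, and set $A=A_m$. The list never has more than $2+3m/2+2m<5m$ vectors. Both $E$ and $E'$ have dimension at least $5m$, so all choices are possible.

Let $j\le Ts+1\le m/2$ be the first link created after the output, so that $\xi_j(\hat x)=0$. If $\hat x\notin A$, its error is infinite. Otherwise write $\hat x=x+z$ and sum (7) over $i\le j$:
$$
(m-j)\eta\le2\sqrt j\,\|z\|,\qquad\text{so}\qquad \|z\|\ge\frac r{3m}.
$$
By (1) and (6), $D(\hat x,\bar y)\ge7\delta/3$, whereas $\min_AD(\cdot,\bar y)\le\delta$. The error is at least $4\epsilon/3$, which proves the bound.

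Adding $\|x\|^2/(2t)$ with $t\ge2/\epsilon$ changes errors on $\mathcal B$ by at most $\epsilon/4$. This proves the last assertion. ∎

### A.2 Proofs of Lemmas 3.1 and 3.2

By Assumption 2.1, $f(x)=\max_{y\in\mathcal B}\{\langle x,y\rangle-f^*(y)\}$ on $\mathcal B$. The minimax theorem gives
$$
\overline\phi=\min_\omega\Big\{f\Big(\sum_i\omega_ip_i\Big)+\sum_i\omega_ig(p_i)\Big\},
$$
where $\omega$ ranges over probability vectors. For a minimizing $\omega$, put $x_0=\sum_i\omega_ip_i$. Then $(f+g)(x_0)\le\overline\phi$, and
$$
q(y)\le\sum_i\omega_ig(p_i)+\langle x_0,y\rangle-f^*(y)=\overline\phi-D(x_0,y).
$$

The function $\ell(x)-D(x,y)$ is convex in $x$ and concave in $y$, and its maximum over $y\in\mathcal B$ is $\ell(x)$. The minimax theorem yields $y_0\in\mathcal B$ with $\ell(x)-D(x,y_0)\ge\underline\phi$ on $\mathcal B$. The remaining claims of Lemma 3.1 follow from $\ell\le f+g$.

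For Lemma 3.2, let the probe return $p$, with subgradient $s=(a-p)/\lambda-b$. For $x\in X$ and $y\in Y$,
$$
-\delta/3\ge\ell(x)-q(y)\ge D(x,y)+\langle x-p,y+s\rangle.
$$
Also
$$
4\lambda\langle x-p,y+s\rangle\ge-\|x-p-\lambda(y+s)\|^2=-\|(x-a)-\lambda(y-b)\|^2.
$$
This proves (2).

Since $\ell-f$ is convex and $\ell\ge\underline\phi$ on $\mathcal B$,
$$
\mathbb Ef(\mathbf x)-f(\mathbb E\mathbf x)\le\mathbb E\ell(\mathbf x)-\ell(\mathbb E\mathbf x)\le\delta/3.
$$
The same argument applies to $f^*$, using the convexity of $-q-f^*$. Adding the two bounds and using independence proves (3). ∎

### A.3 Proof of Theorem 2.5

The first lemma describes what remains of a set when its potential barely decreases.

**Lemma A.1.** Let $A'\subseteq A\subseteq\mathcal B$ be nonempty compact convex sets with $\Psi(A)-\Psi(A')\le1/(64d)$. Let $a,\tau$ be the center and scale of $A$, and let $\mu'$ be the design of $A'$.

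(i) There is a probability measure $\tilde\mu\ge\mu'/2$ on $A'$ whose mean is within $\tau/\sqrt{32d}$ of $a$.

(ii) Suppose $\tau>\epsilon$. Draw $x_1,x_1',\dots,x_d,x_d'$ independently from $\mu'$, and form the average of segments
$$
U=\frac1d\sum_{i=1}^d[x_i,x_i']\subseteq A'.
$$
With probability at least $1/16$, we have $r_k(U)\ge c_0\tau$ for all $1\le k\le c_0d$. Here $c_0\in(0,1]$ is universal, and necessarily $c_0d\le n$.

*Proof.* Let $\Sigma$ be the covariance of the design of $A$. Put $M=\Sigma+\tau^2I$ and $d_0=\operatorname{tr}(M^{-1}\Sigma)$.

The derivative of the expression in (4) with respect to $\ln\tau$ is $2(d-d_0)$. It is positive at $\tau=1$, since $\operatorname{tr}\Sigma\le1$. Hence $d_0\le d$, with equality if $\tau>\epsilon$. Differentiating toward a point mass gives
$$
(x-a)^\top M^{-1}(x-a)\le d_0\qquad(x\in A). \tag{8}
$$
In particular, $A$ has diameter at most $2\sqrt d$ in the norm defined by $M^{-1}$.

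Let $a'$ and $\Sigma'$ be the mean and covariance of $\mu'$. Put
$$
\Delta=a'-a,\qquad M'=\Sigma'+\tau^2I,\qquad S=M^{-1/2}M'M^{-1/2},\qquad \zeta=\frac1{64d}.
$$
Using $\tau$ in the inner minimum for $\mu'$ shows that $\ln\det S\ge-\zeta$. Averaging (8) over $\mu'$ gives $\operatorname{tr}(S-I)+\Delta^\top M^{-1}\Delta\le0$. The eigenvalues $\nu_i$ of $S$ therefore satisfy
$$
\sum_i(\nu_i-1-\ln\nu_i)+\Delta^\top M^{-1}\Delta\le\zeta.
$$
Every term is nonnegative, and $\operatorname{tr}(S-I)\ge\ln\det S$. Consequently,
$$
\tfrac12M\preceq M'\preceq2M,\qquad \Delta^\top M^{-1}\Delta\le\zeta,\qquad \operatorname{tr}(M^{-1}\Sigma')\ge d_0-\zeta. \tag{9}
$$

(i) Give $\tilde\mu$ the density $1-\Delta^\top M'^{-1}(x-a')$ with respect to $\mu'$. It integrates to one. By (8) and (9), it differs from one by at most $4\sqrt{\zeta d}=1/2$. The mean of $\tilde\mu$ is
$$
a'-\Sigma'M'^{-1}\Delta=a+\tau^2M'^{-1}\Delta.
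$$
Its squared distance from $a$ is at most $\tau^2\Delta^\top M'^{-1}\Delta\le2\tau^2\zeta$, as required.

(ii) Now $d_0=d$. The independent vectors $z_i=M^{-1/2}(x_i-x_i')$ satisfy
$$
\|z_i\|^2\le4d,\qquad \mathbb E\|z_i\|^2\ge d,\qquad \mathbb Ez_iz_i^\top\preceq4I.
$$
Their Gram matrix $Q$ thus obeys
$$
\operatorname{tr}Q\le4d^2,\qquad \mathbb E\operatorname{tr}Q\ge d^2,\qquad \mathbb E\operatorname{tr}Q^2\le32d^3.
$$
The first two bounds give $\Pr(\operatorname{tr}Q\ge d^2/2)\ge1/8$. By Markov's inequality, with probability at least $1/16$ we have both
$$
\operatorname{tr}Q\ge d^2/2\qquad\text{and}\qquad\operatorname{tr}Q^2\le512d^3.
$$
On this event, the eigenvalues above $d/4$ sum to at least $d^2/4$. By Cauchy–Schwarz, there are at least $2^{-13}d$ of them.

Let $Z$ have columns $x_i-x_i'$. Since $Z^\top Z\succeq\tau^2Q$, there is a subspace of $\mathbb R^n$ of dimension at least $2^{-13}d$ on which $\|Z^\top u\|\ge\tau\sqrt d\,\|u\|/2$. Restrict further to those $u$ for which $Z^\top u$ lies in Kashin's subspace with $\vartheta=2^{-14}$. At least $2^{-14}d$ dimensions remain. On this subspace, the support function of $U$ about its center of symmetry is
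$$
\frac1{2d}\|Z^\top u\|_1\ge\frac{c_\vartheta}4\,\tau\|u\|.
$$
This proves (ii). ∎

*Proof of Theorem 2.5.* Put $k=\kappa_f(\epsilon)+1$ and $d=\lceil300k/c_0^2\rceil$. Let $a,b$ be the centers of $X,Y$, and let $\tau,\tau'$ be their scales. Probe $(a,b,\tau/\tau')$.

Suppose that both sets remain nonempty and neither potential drops by more than $1/(64d)$. Let $x,y$ be the means of the two measures from Lemma A.1(i). Inequality (2) gives
$$
D(x,y)+\delta/3\le\frac{\tau\tau'}{32d}. \tag{10}
$$
Since $\delta>\epsilon$ and $\tau,\tau'\le1$, both scales exceed $\epsilon$.

Let $\mathbf x,\mathbf y$ be independent samples from the two new designs. Each reweighted measure dominates half of its design, and $D\ge0$. Applying (3) to the reweighted measures yields
$$
\mathbb ED(\mathbf x,\mathbf y)\le4\big(D(x,y)+2\delta/3\big)\le\frac{\tau\tau'}{4d}.
$$

Generate $U\subseteq X$ and $V\subseteq Y$ independently as in Lemma A.1(ii). Let $\Gamma$ be $d^{-2}$ times the sum of $D$ over the $4d^2$ pairs of a primal sample and a dual sample. Then $\mathbb E\Gamma\le\tau\tau'/d$. Convexity in each argument gives $D\le\Gamma$ on $U\times V$.

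The conclusion of Lemma A.1(ii) holds for both sets with probability at least $1/256$. The event $\Gamma>\delta':=300\tau\tau'/d$ has probability at most $1/300$. Some outcome therefore gives a $\delta'$-rectangle with
$$
r_k(U)\,r_k(V)\ge c_0^2\tau\tau'\ge k\delta'.
$$
By (10), $\delta'\ge\epsilon$. This contradicts $k>\kappa_f(\epsilon)$.

Thus every probe that does not end the phase lowers $\Psi(X)+\Psi(Y)$ by more than $1/(64d)$. The potential is monotone under inclusion and lies in $[2d\ln\epsilon,1]$. Each of the $O(\log(1/\epsilon))$ phases therefore uses $O(d^2\log(1/\epsilon))$ calls. ∎

### A.4 Proof of Lemma 3.3

Use $\lambda=\theta/\theta'$ throughout. By (2), after any probe $(a,b,\lambda)$ that leaves both sets nonempty,
$$
\operatorname{dist}(a,X)\ge\theta/2\qquad\text{or}\qquad\operatorname{dist}(b,Y)\ge\theta'/2.
$$
Call the first event a *miss* for $a$. It suffices to give a rule for choosing $a$ that has $O(d\log^2(nd/\epsilon))$ misses, since the same rule applies to $b$. Translate so that $X\subseteq H$.

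**The shape of $H$.** Start with an empty set $S$ of coordinates. Whenever some $h^{(t)}\in H$ has $j_t$ entries outside $S$ of magnitude greater than $8d\theta/j_t$, for some $1\le j_t\le d$, add those coordinates to $S$.

Suppose $|S|$ reaches $3d$, and stop at that moment, so that $|S|<4d$. For independent uniform $\varepsilon_t\in\{0,1\}$, the vector
$$
h=\sum_t\varepsilon_t\frac{j_t}{|S|}h^{(t)}
$$
belongs to $H$. Flipping $\varepsilon_t$ changes each coordinate added at step $t$ by more than $2\theta$. Each coordinate in $S$ therefore has magnitude greater than $\theta$ with probability at least $1/2$. This gives $\mathbb EN_\theta(h)\ge3d/2$, a contradiction.

The procedure thus ends with $|S|<3d$. For any $h\in H$, its $d$ largest entries in magnitude outside $S$ have $\ell_1$ norm at most $8d\theta(1+\ln d)$. Since $N_\theta(h)\le d$, its other entries outside $S$ have magnitude at most $\theta$, and their squares sum to at most $d\theta^2$.

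**The rule.** For an integer $T$ chosen below, put $\sigma=\theta/\sqrt{8\ln(4T)}$ and $\Lambda=\sqrt{2\ln(2n)}$. Define
$$
W(z)=\sum_{i\in S}\frac{(|z_i|-2)_+^2}{2\sigma^2}+\sum_{i\notin S}\min_t\Big\{\frac{(z_i-t)^2}{2\sigma^2}+\frac{\Lambda|t|}\sigma\Big\}.
$$
This function is convex with a $\sigma^{-2}$-Lipschitz gradient. For $h\in H$,
$$
W(h)\le\frac{8\Lambda d\theta(1+\ln d)}\sigma+\frac{d\theta^2}{2\sigma^2}. \tag{11}
$$
Let $\mu$ be the measure with density $(2\pi\sigma^2)^{-n/2}e^{-W}$. Integrating coordinate by coordinate gives
$$
\mu(\mathbb R^n)\le(1+2/\sigma)^{3d}\Big(1+\frac{2e^{-\Lambda^2/2}}{\sqrt{2\pi}\,\Lambda}\Big)^n\le e\,(1+2/\sigma)^{3d}.
$$

Maintain a convex set $\Omega$, initially $\mathbb R^n$, and let $a$ be the centroid of $\mu$ restricted to $\Omega$. After a miss, choose a unit vector $u$ with $\langle u,x-a\rangle\ge\theta/2$ on $X$. Intersect $\Omega$ with $\{z:\langle u,z-a\rangle\ge0\}$. By Grünbaum's inequality, this multiplies $\mu(\Omega)$ by at most $1-1/e$.

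**Counting misses.** Suppose $T$ misses occur, and take a remaining point $h\in X$. For $\xi\sim\mathcal N(0,\sigma^2I)$, the point $h+\xi$ violates each of the $T$ halfspaces with probability at most $1/(4T)$. Hence, with probability at least $1/4$, both $h+\xi\in\Omega$ and $\langle\nabla W(h),\xi\rangle\le0$.

On that event, $W(h+\xi)\le W(h)+\|\xi\|^2/(2\sigma^2)$. Therefore
$$
\tfrac14e^{-W(h)}\le\mu(\Omega)\le e\,(1+2/\sigma)^{3d}(1-1/e)^T.
$$
Put $\mathcal L=\ln(2nd/\epsilon)$. Together with (11), this gives
$$
T\le Cd\Big(\mathcal L+\ln(4T)+\mathcal L^{3/2}\sqrt{\ln(4T)}\Big).
$$
This inequality fails for $T=\lceil C_1d\mathcal L^2\rceil$ when the universal constant $C_1$ is large enough. With that choice, fewer than $T$ misses occur. ∎

### A.5 Proof of Theorem 2.6

Put $k=\kappa_f(\epsilon)+1$ and $d=20s$, where $s$ is a sufficiently large constant multiple of $k$. At the start of a phase, take $x_0,y_0$ from Lemma 3.1 and define
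$$
H=\{x\in\mathcal B:D(x,y_0)\le\delta\}-x_0,\qquad H'=\{y\in\mathcal B:D(x_0,y)\le\delta\}-y_0.
$$
These compact convex sets contain $0$ and lie in $2\mathcal B$. Lemma 3.1 gives $X\subseteq x_0+H$ and $Y\subseteq y_0+H'$.

Let $\theta\ge\epsilon$ be minimal with $\max_HN_\theta\le d$, and define $\theta'$ likewise for $H'$. Both are at most one. By Lemma 3.3 and the bound $d=O(n)$, it suffices to prove $\theta\theta'\le\delta$.

Suppose instead that $\theta\theta'>\delta$. Then $\theta,\theta'>\epsilon$. By continuity, there are $h\in H$ and $h'\in H'$ with $N_\theta(h)=N_{\theta'}(h')=d$.

**Separating the supports.** Partition the coordinates uniformly at random into $I$ and $J$. Write $h_I$ for $h$ with its entries outside $I$ set to zero. Each of $N_\theta(h_I)$ and $N_{\theta'}(h'_I)$ has mean $d/2$ and variance at most $d/4$. By Chebyshev's inequality, some partition gives both parts at least $d/4$ of both sums. Since
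$$
\|x_0+h_I\|^2+\|x_0+h_J\|^2=\|x_0\|^2+\|x_0+h\|^2\le2,
$$
we may name the parts so that $x_0+h_I\in\mathcal B$.

**Two cubes.** Greedily choose $2s$ disjoint blocks in $I$, each contributing between $1$ and $2$ to $N_\theta(h)$. This is possible because $d/4=5s$. The restriction of $h$ to each block has norm at least $\theta$.

Put $\bar x=x_0+h_I/2$, and group the blocks into $s$ pairs. In the plane spanned by the two restrictions of $h$ in pair $j$, choose a unit vector $e_j\perp\bar x$. Define
$$
U=\bar x+\sum_{j=1}^s[-\theta/2,\theta/2]\,e_j.
$$
This is a cube of side $\theta$ inside the coordinate box with opposite corners $x_0$ and $x_0+h_I$. It lies in $\mathcal B$, because its points have squared norm at most
$$
\|\bar x\|^2+\|h_I\|^2/4=\tfrac12\big(\|x_0\|^2+\|x_0+h_I\|^2\big)\le1.
$$
The same construction gives an $s$-dimensional cube $V$ of side $\theta'$ in the box with opposite corners $y_0$ and $y_0+h'_J$.

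By separability, $D$ is a sum of nonnegative coordinate gaps, each convex in either argument. On $U\times V$, only the first argument moves in the coordinates of $I$, and only the second moves in those of $J$. Thus
$$
D(x,y)\le D(x_0,y_0)+D(x_0+h,y_0)+D(x_0,y_0+h')\le3\delta.
$$
By (5), $r_k(U)\,r_k(V)\ge c^2s\,\theta\theta'\ge3k\delta$ once $s/k$ is large enough. This contradicts $k>\kappa_f(\epsilon)$. ∎

### A.6 Proof of Theorem 3.4

(a) Theorem 2.5 of [1] gives an explicit $\gamma=O(\epsilon^{1-\max\{\alpha,\beta\}})$ for which every $\epsilon$-optimal solution of (P$_\gamma$) is $(\epsilon,l_F^{-\beta}\epsilon^\beta)$-optimal for (P). Put $L=\max\{\epsilon,L_{f_1}+\gamma L_{g_1}\}$.

We use Proposition 2 of [22]. Suppose the accelerated proximal gradient method starts within distance one of a minimizer, uses exact gradients, and solves each proximal subproblem to objective accuracy $\epsilon'$. Then its error after $K$ steps is at most
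$$
\frac{2L}{(K+1)^2}\Bigg(1+2\sum_{i=1}^Ki\sqrt{\frac{2\epsilon'}L}+\sqrt{2\sum_{i=1}^K\frac{i^2\epsilon'}L}\Bigg)^2.
$$
Start at zero and take $K=\lceil\sqrt{60L/\epsilon}\rceil$ and $\epsilon'=L/K^4$. The bound is at most $2(1+3\sqrt2)^2L/K^2\le\epsilon$.

Each subproblem minimizes $f_2+g$ with $g=\gamma g_2+\frac L2\|\cdot-w\|^2$. It costs at most $T_{f_2}(\epsilon')$ calls for $g_2$.

(b) In the construction of Appendix A.1, take $f_1=-\langle\bar y,\cdot\rangle$ and $G=I_A$. Since $\operatorname{dom}G=X_{\rm opt}$, the error bound holds for all $\alpha$ and $\rho$. Any $(\epsilon,\epsilon_G)$-optimal point lies in $A$ and is an $\epsilon$-minimizer of $D(\cdot,\bar y)$ over $A$. ∎

### A.7 Proof of Corollary 4.1

(a) Write $x_\perp$ for the component of $x$ orthogonal to the fixed subspace. Aligning $x_\perp$ with $y_\perp$ by an orthogonal map preserves $f(x)$, and the resulting gap is nonnegative. On a $\delta$-rectangle we therefore have
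$$
\|x_\perp\|\|y_\perp\|-\langle x_\perp,y_\perp\rangle\le\delta.
$$
Let $t=\max_U\|x_\perp\|$ and $t'=\max_V\|y_\perp\|$, attained at $x^*$ and $y^*$. If either is zero, then $r_k(U)r_k(V)=0$ for $k>m$. Otherwise, the inequality $\sin^2\varphi\le2(1-\cos\varphi)$ gives
$$
\operatorname{dist}(x_\perp,\mathbb Ry^*_\perp)^2\le2\delta t/t',\qquad \operatorname{dist}(y_\perp,\mathbb Rx^*_\perp)^2\le2\delta t'/t.
$$
A set within distance $r$ of an $(m+1)$-dimensional subspace has $r_k\le r$ for $k\ge m+2$. Hence $r_k(U)r_k(V)\le2\delta$ for these $k$, and $\kappa_f(\epsilon)\le m+2$. Apply Theorem 2.5.

(b) Put $s=\lfloor n/2\rfloor$ and $t=n^{-1/2}$. The gap vanishes on the pair of cubes
$$
U=[0,t]^s\times\{0\}^{n-s},\qquad V=\{t\}^s\times[-t,t]^{n-s}.
$$
By (5), $\kappa_f(\epsilon)=\Omega(1/\epsilon)$, and Theorem 2.4 gives the lower bound. For the upper bound, apply Lemma 3.3 with $H=H'=\mathcal B$, $\theta=\theta'=\sqrt\epsilon$ and $d=\lceil1/\epsilon\rceil$.

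(c) With $U,V$ as in (b), the sets $\sqrt\epsilon\,U$ and $V/2$ form an $\epsilon$-rectangle. Thus $\kappa_f(\epsilon)=\Omega(\epsilon^{-1/2})$.

Conversely, strong convexity places the first set of any $\delta$-rectangle in a ball of radius $2\sqrt\delta$. For a pair $(x,y)$ in the rectangle, a unit vector $u$ and $t>0$,
$$
t\langle y,u\rangle\le f(x+tu)-f(x)+\delta\le t+t^2/4+\delta.
$$
Taking $t=2\sqrt\delta$ gives $\|y\|\le1+\sqrt\delta$. Hence $\kappa_f(\epsilon)\le2\epsilon^{-1/2}+2$. Apply Theorems 2.4 and 2.6.

(d) Let $s\le n/2$ be even and put $t=(2s)^{-1/2}$. Take $U=\{t\}^s\times[-t,t]^s\times\{0\}^{n-2s}$, and let $V$ be the probability simplex on the first $s$ coordinates. The gap vanishes on $U\times V$, and $r_{s/2}(U)\ge c$ by (5).

Consider the $s/2$-dimensional subspace of vectors supported on the first $s$ coordinates with $u_{2j}=-u_{2j-1}$. On it, the support function of $V$ is $\|u\|_\infty\ge\|u\|/\sqrt s$. Thus $r_{s/2}(V)\ge s^{-1/2}$. Taking $s$ to be a small constant multiple of $\epsilon^{-2/3}$ gives $\kappa_f(\epsilon)=\Omega(\epsilon^{-2/3})$, and Theorem 2.4 applies.

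For the upper bound, $\operatorname{dom}f^*$ is the unit $\ell_1$ ball. Apply Lemma 3.3 with this ball as $H'$, and with $H=\mathcal B$, $\theta=\epsilon^{1/3}$, $\theta'=\epsilon^{2/3}$ and $d=\lceil\epsilon^{-2/3}\rceil$. ∎
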